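# The Age of Information under Window Flow Control with Exponential Delays: Exact Distribution for Markov Renewal Sources and a Sharp Factor-$e$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A window flow controlled sender keeps at most $N$ non-obsolete status messages in a network in which messages can overtake each other. Rizk and Le Boudec computed the distribution of the age of information (AoI) in this system for Poisson generation and exponential delays of rate $\mu$. We keep the exponential delays and remove the Poisson assumption. For every $N$ and every Markov renewal source with finitely many phases, including periodic sources, we obtain the Laplace-Stieltjes transform of the stationary AoI explicitly. For an arbitrary stationary source, we prove that the mean AoI exceeds that of the best $N$-server policy without replication by at most $((1+1/N)^N-1)/(N\mu)$, and hence by a factor of at most $(1+1/N)^N<e$. Both constants are best possible for every $N$. We also show that the AoI is stochastically smaller than the AoI without a window plus an independent term that does not depend on the source. This last bound extends to new-better-than-used delays.

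## I. Introduction

A controller that receives sensor data over a network acts on information that is already somewhat out of date. The age of information (AoI) measures this as the time since the generation of the freshest message received [2], [3]. When messages can overtake each other, one delivery may make several messages in transit useless, which complicates the analysis of the age.

Rizk and Le Boudec [1] studied a sender that limits the number of useful messages in transit to a window $N$. For Poisson generation and exponential delays, their main theorem writes the density of the age as a sum of exponential polynomials. The coefficients are computed numerically for each parameter choice from a Markov chain and its time reversal. Other exact results for finite pools of parallel servers, such as [5] and the recent [6], also assume Poisson generation. Sensors, however, are often periodic or bursty. To our knowledge, the age distribution of the window system for such sources is known only for $N=1$ [7], [8] and $N=\infty$ [12].

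This work differs from [1] in three ways. (i) We identify the age with a single forward passage time, so no time reversal is needed. (ii) We follow the tail probabilities of the window occupancy, which decouple between generation times and therefore allow general gaps between messages. (iii) We view admission as a matching between free window slots and generated messages. This gives bounds that require only stationarity of the source.

Our contributions are the following. The first two assume exponential delays.

- We derive the transform of the stationary age for every window size and every finite-phase Markov renewal source (Theorem IV.1). In the Poisson case of [1] it is an explicit rational function, which yields the exact tail asymptotics when $\lambda\ne N\mu$ (Corollary IV.3).
- For every stationary source, we show that the mean age is within a factor $(1+1/N)^N<e$ of the optimum over all $N$-server policies without replication, preemptive ones included. We also give an additive and a distributional bound, and show that all three are tight (Theorem V.3).
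- We extend the distributional bound to new-better-than-used delays (Theorem V.4).

## II. Problem Statement and System Model

Messages are generated at the points $\dots<\tau_0\le 0<\tau_1<\dots$ of a stationary, locally finite point process. We write $A(t)$ for the number of points in $(0,t]$. Message delays are i.i.d. and independent of the generation times. Except where stated otherwise, they are exponential with rate $\mu$.

The *window* consists of the accepted messages that are fresher than every message delivered so far. Its size at time $t$ is $Z_t$. A generated message is accepted if it finds fewer than $N$ messages in the window, and is dropped otherwise. A delivery removes the delivered message and all older ones from the window. With Poisson generation this is the $M/M/I_{\max}/I_{\max}^*$ system of [1], with $I_{\max}=N$.

The age $X_t$ is $t$ minus the largest timestamp delivered by time $t$. We seek the law of the stationary age $X$, and compare it with two benchmarks.

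- $X^\infty$ is the stationary age without a window, that is, for $N=\infty$.
- $X^*$ is the stationary age under the preemptive last-generated, first-served policy on $N$ servers. Here a message that finds all servers busy replaces the stalest one.

For i.i.d. exponential service and arbitrary generation times, the latter policy minimizes the age process in stochastic order among all $N$-server policies without replication [10, Theorem 6 with $r=1$]. We use this fact only to interpret $X^*$.

Table I collects the notation. We write $\le_{st}$ for the usual stochastic order.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $T$ | First delivery time of a message generated after time $0$ |
| $J_t$ | Number of messages accepted in $(0,t]$ |
| $\alpha(s)$, $1/\lambda$ | Transform and mean of the gaps between generation times |
| $h_j$ | Discounted expected number of drops before $T$ while $J_t=j$ |
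| $r_k$, $\sigma_k$ | Times at which the $k$th window slot is released and filled |
| $U$ | Source-independent term in the distributional bound |

## III. A First-Passage Approach to the AoI

### A. The Underlying Queuing Model

Rank the messages in the window from the freshest (rank $1$) to the stalest (rank $Z_t$). Since delays are memoryless, deliveries can be generated by $N$ independent Poisson clocks of rate $\mu$. When clock $m$ rings and $Z_t\ge m$, the message of rank $m$ is delivered and the window size becomes $m-1$. Otherwise the ring has no effect.

Every ring of clock $1$ leaves the window empty. The content of the window is therefore determined by the inputs since the last such ring, which defines the unique stationary regime. The preemptive benchmark is constructed in the same way.

### B. The Age as a Passage Time

Call a message *new* if it is generated after time $0$, and *old* otherwise. Let $T$ be the first time at which a new message is delivered. The following identity is standard in various forms; compare [8], [11], [12].

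**Lemma III.1.** *In any system with a stationary age process, $X$ and $T$ have the same law.*

*Proof.* For $x>0$, both $\{X_x\ge x\}$ and $\{T>x\}$ say that no new message has been delivered by time $x$. Hence $\mathbb P(X\ge x)=\mathbb P(T>x)$ for all $x>0$, and the two laws coincide. ∎

Let $S'_1,S'_2,\dots$ be i.i.d. delays. Applied to the benchmarks, the lemma gives

$$X^\infty\overset d=T^\infty:=\min_{n\ge1}(\tau_n+S'_n),\qquad X^*\overset d=\min_{1\le n\le N}(\tau_n+S'_n).\tag{1}$$

The second identity holds because, given the generation times, the first new delivery under preemption has hazard rate $\mu\min(N,A(t))$.

### C. Evolution of the Tail Probabilities

Condition on the sequence $\tau$ of all generation times. For $0\le j\le m\le N$ define

$$g_{j,m}(t)=\mathbb P(T>t,\ J_t=j,\ Z_t\ge m\mid\tau),$$

and put $g_{-1,m}=0$ for every $m$.

**Lemma III.2.** *If no message is generated in $(t,t+u]$, where $t\ge0$, then*

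$$g_{j,m}(t+u)=e^{-m\mu u}g_{j,m}(t).\tag{2}$$

*At a generation time $\tau_n$ with $n\ge1$,*

$$g_{j,m}(\tau_n)=g_{j-1,m-1}(\tau_n^-)-g_{j-1,N}(\tau_n^-)+g_{j,N}(\tau_n^-).\tag{3}$$

*For $0\le t<\tau_1$ we have $g_{j,m}(t)=0$ if $j\ge1$, and*

$$g_{0,m}(t)=\mathbb P(Z_t\ge m\mid\tau)=\exp\Big(-\mu\sum_{i=0}^{m-1}(t-\tau_{-i})\Big).\tag{4}$$

*Proof.* Before $T$, the $j$ new messages occupy ranks $1,\dots,j$. If $Z_t\ge m$, a ring of one of the clocks $1,\dots,m$ takes the window size below $m$. A ring of any other clock keeps it at least $m$ and delivers no new message, since $j\le m$. Without generations the window cannot grow. This proves (2).

The event defining $g_{j,m}(\tau_n)$ arises in two ways. Either message $n$ is accepted, having found $J=j-1$ and $m-1\le Z<N$, or it is dropped, having found $J=j$ and $Z=N$. This proves (3).

By the same reasoning, $\mathbb P(Z_t\ge m\mid\tau)$ decays at rate $m\mu$ between generation times. Moreover, $\{Z_{\tau_n}\ge m\}=\{Z_{\tau_n^-}\ge m-1\}$ for $1\le m\le N$. Induction on $m$ gives (4). ∎

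## IV. Computing the Age Distribution

### A. Markov Renewal Sources

Suppose that message $n$ carries a phase $\xi_n\in\{1,\dots,d\}$, and that $(\tau_n,\xi_n)$ is a time-stationary Markov renewal process. Let $\alpha(s)$ be the $d\times d$ transform of its kernel, so that for $n\ge1$

$$\alpha(s)_{uv}=\mathbb E\big[e^{-s(\tau_{n+1}-\tau_n)};\ \xi_{n+1}=v\ \big|\ \xi_n=u\big].$$

We assume that $\alpha(0)$ is irreducible, with stationary row vector $\pi$, and that the gaps are positive with finite mean $1/\lambda$. Renewal sources correspond to $d=1$. Markov-modulated Poisson sources are also included. We write $\mathbf 1$ for the column vector of ones, and empty products equal the identity $I$.

**Theorem IV.1.** *For such a source, exponential delays, any $N\ge1$ and any $s>0$,*

$$\mathbb E\,e^{-sX}=\gamma_0\psi_1-\sum_{j=0}^{N-1}h_j(\psi_{j+1}-\psi_j),\tag{5}$$

*where*

- *$a_m=\alpha(s+m\mu)$ and $\beta_k=a_{N-k+1}\cdots a_N$, with $\beta_0=I$;*
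- *the row vectors $\gamma_m$ are*

$$\gamma_m=\frac\lambda s\,\pi\,\alpha(\mu)\alpha(2\mu)\cdots\alpha((m-1)\mu)\,\big(\alpha(m\mu)-a_m\big);\tag{6}$$

- *the column vectors $\psi_j$ are given by $\psi_N=\frac{N\mu}{s+N\mu}\mathbf 1$ and*

$$\psi_j=\frac{j\mu}{s+j\mu}(I-a_j)\mathbf 1+a_j\psi_{j+1},\qquad 0\le j<N;\tag{7}$$

- *the row vectors $h_j$ are the unique solution of the triangular system*

$$\sum_{k=0}^{j}h_{j-k}(\beta_k-\beta_{k+1})=\gamma_{N-j}\beta_j,\qquad 0\le j<N.\tag{8}$$

Given the values of $\alpha$, evaluating (5) takes $O(N^2)$ operations on $d\times d$ matrices. The proof turns Lemma III.2 into a recursion along the diagonals $m-j=\text{const}$. These diagonals interact only through the dropped messages.

*Proof.* Let $\chi_n$ be the unit row vector indicating $\xi_n$, and define

$$G_{j,m}=\mathbb E\sum_{n\ge1}e^{-s\tau_n}g_{j,m}(\tau_n^-)\chi_n,\qquad h_j=G_{j,N},\qquad\delta_j=h_j-h_{j-1}.$$

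Here $G_{-1,m}=0$ and $h_{-1}=0$. All row sums of $\alpha(s)$ are less than $1$, so the series converge. For the same reason $\beta_0-\beta_1=I-a_N$ is invertible, and (8) has a unique solution.

We first compute the term $n=1$, which vanishes unless $j=0$. Write $L_i=\tau_{i+1}-\tau_i$. By (4),

$$g_{0,m}(\tau_1^-)=\exp\big(-\mu(mL_0+(m-1)L_{-1}+\dots+L_{-m+1})\big).$$

Let $\mathbb E^\circ$ denote the Palm expectation at generation times, under which every phase has law $\pi$. By the Palm inversion formula [14], the term $n=1$ of $G_{0,m}$ is

$$\lambda\,\mathbb E^\circ\Big[\frac{1-e^{-sL_0}}{s}\,e^{-\mu(mL_0+\dots+L_{-m+1})}\chi_1\Big]=\gamma_m .$$

Next, $g_{j,m}(\tau_n)$ depends only on the generation times up to $\tau_n$. For $n\ge1$, the Markov renewal property and (2) show that passing from $\tau_n$ to $\tau_{n+1}^-$ multiplies the expected row vector by $a_m$. Together with (3), this gives

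$$G_{j,m}=\mathbb 1_{\{j=0\}}\gamma_m+(G_{j-1,m-1}+\delta_j)\,a_m.\tag{9}$$

Iterating (9) from $(j,N)$ down to $(0,N-j)$ yields

$$h_j=\gamma_{N-j}\beta_j+\sum_{k=0}^j\delta_{j-k}\beta_{k+1}.$$

Substituting $\delta_i=h_i-h_{i-1}$ gives (8).

It remains to compute the transform of $T$. We have $g_{j,j}(t)=\mathbb P(T>t,J_t=j\mid\tau)$, and on this event new messages are delivered at rate $j\mu$. Splitting according to the gap that contains $T$, and using (3), we obtain

$$\mathbb E\,e^{-sT}=\sum_{j=0}^N(G_{j-1,j-1}+\delta_j)\,\frac{j\mu}{s+j\mu}(I-a_j)\mathbf 1.$$

Put $\psi_{N+1}=\psi_N$, so that (7) also holds for $j=N$. By (7) and (9),

$$\begin{aligned}\mathbb E\,e^{-sT}&=\sum_{j=0}^N(G_{j-1,j-1}+\delta_j)\psi_j-\sum_{j=0}^NG_{j,j}\psi_{j+1}+\gamma_0\psi_1\\&=\gamma_0\psi_1+\sum_{j=0}^N\delta_j\psi_j-h_N\psi_N .\end{aligned}$$

Summation by parts and Lemma III.1 give (5). ∎

By (7), $\psi_j$ is the transform of the time until the next delivery from a window of size $j$, measured from just after a generation time. Hence, by (1), the first term $\gamma_0\psi_1$ in (5) equals $\mathbb E\,e^{-sX^*}$. The sum in (5) is the exact cost of dropping the freshest message instead of the stalest.

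### B. Renewal Sources

**Corollary IV.2.** *For exponential delays and a renewal source with generic gap $L$, the number $h_j$ is the coefficient of $z^j$ in*

$$\frac{\sum_{k=0}^{N-1}\beta_k\,\gamma_{N-k}\,z^k}{\sum_{k=0}^{N-1}\beta_k\,(1-a_{N-k})\,z^k},\qquad 0\le j<N.\tag{10}$$

*The mean age is*

$$\mathbb EX=\frac{\lambda\,\mathbb EL^2}{2}+\eta_1+\sum_{j=0}^{N-1}h_j(0)\,(\eta_j-\eta_{j+1}),\tag{11}$$

*where*

- *$\eta_N=1/(N\mu)$, $\ \eta_j=\frac{1-\alpha(j\mu)}{j\mu}+\alpha(j\mu)\eta_{j+1}$ for $1\le j<N$, and $\eta_0=1/\lambda+\eta_1$;*
- *$h_j(0)$ is given by (10) at $s=0$, with $\gamma_m=\lambda\,\mathbb E[Le^{-m\mu L}]\prod_{i=1}^{m-1}\alpha(i\mu)$.*

*The first two terms of (11) add up to $\mathbb EX^*$.*

*Proof.* For $d=1$, (8) is a scalar convolution equation, which gives (10). By (7), $\psi_j=1-s\eta_j+o(s)$ as $s\downarrow0$. Also, $\gamma_0=\mathbb Ee^{-s\tau_1}$ and $\mathbb E\tau_1=\lambda\mathbb EL^2/2$. Subtract (5) from $1$, divide by $s$ and let $s\downarrow0$. ∎

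### C. Poisson Sources

In the setting of [1] we have $a_m=\lambda/(s+\lambda+m\mu)$ and $\gamma_m=q_ma_m$, where $q_m=\prod_{i=1}^m\frac{\lambda}{\lambda+i\mu}$. With $\omega_k=a_{N-1}\cdots a_{N-k}$, equations (7) and (8) become

$$\psi_j=\frac{j\mu+\lambda\psi_{j+1}}{s+\lambda+j\mu},\qquad\sum_{k=0}^j\big(s+(N-k)\mu\big)\,\omega_k\,h_{j-k}=\lambda q_{N-j}\,\omega_j .\tag{12}$$

Thus (5) is an explicit rational function, and its partial fraction expansion gives the density studied in [1]. Its dominant pole gives the tail.

**Corollary IV.3.** *For a Poisson source and exponential delays, let $\varrho=\lambda/\mu$. As $x\to\infty$, if $\varrho>N$ then*

$$\mathbb P(X>x)\sim\frac{q_N}{N!}\Big(\frac{\lambda x}{\varrho-1}\Big)^Ne^{-N\mu x},$$

*and if $\varrho<N$ then*

$$\mathbb P(X>x)\sim\Big(1+\frac{\varrho\,q_N}{N-\varrho}\Big)\Big(\sum_{k=0}^{N-2}\frac{\varrho^k}{k!}+\frac{\varrho^{N-1}}{(N-1)!}\,\frac{N}{N-\varrho}\Big)e^{-\lambda x}.$$

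The calculation is given in Appendix IX-A.

## V. Bounding the Age for Arbitrary Stationary Sources

We now drop the Markov renewal assumption. In this section $S$, $S'$, $S''$ and $R$ are i.i.d. sequences with the delay distribution. They are independent of each other and of $\tau$.

### A. Releasing and Filling the Window Slots

Given release times $0\le r_1\le\dots\le r_N$, set $n_0=0$ and

$$n_k=\max\{n_{k-1},A(r_k)\}+1,\qquad\sigma_k(r)=\tau_{n_k}.\tag{13}$$

In words, slot $k$ is filled by the first unused message generated after $r_k$. The time $\sigma_k(r)$ is nondecreasing in $r$, and $\sigma_k(r)\ge\max(r_k,\tau_k)$.

Let $\hat R_m$ be the residual delay of the old message that has rank $m$ at time $0$, with $\hat R_m=0$ if $m>Z_0$. Before $T$, at most $N-k$ old messages remain in the window exactly from the time

$$\hat r_k=\min_{m\le N-k+1}\hat R_m$$

onwards. Up to time $T$, new messages are therefore accepted precisely at the times $\sigma_k(\hat r)$. These times do not depend on the delays of new messages. Hence

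$$T=\min_{k\le N}\big(\sigma_k(\hat r)+S''_k\big).\tag{14}$$

By memorylessness we may take $\hat R_m=R_m$ for $m\le Z_0$. Then

$$\hat r_k\le r_k:=\min_{m\le N-k+1}R_m,\tag{15}$$

with equality if $Z_0=N$. The advantage of $r$ over $\hat r$ is that it is independent of the source.

### B. Separating the Window from the Source

For a nondecreasing sequence $u$, define

$$M_i(u,S)=\min\Big\{u_i,\ \min_{k<i}(u_k+S_k)\Big\}.$$

Let $H$ be exponential with rate $N\mu$, and let $\kappa$ be uniform on $\{1,\dots,N\}$. Both are independent of each other and of everything else.

**Lemma V.1.** *For exponential delays and fixed $u_1\le\dots\le u_N$,*

$$\min_{k\le N}(u_k+S_k)\overset d=H+M_\kappa(u,S).$$

*Proof.* The minimum of $S_1,\dots,S_N$ and its index are distributed as $(H,\kappa)$. Given these, the excesses of the other $S_k$ over the minimum are i.i.d. exponential with rate $\mu$. Terms with $k>\kappa$ can be omitted because $u_k\ge u_\kappa$. ∎

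Put $r_{N+1}=\sigma_{N+1}=\infty$. For $1\le i\le N+1$ and $y\ge0$ define

$$W_i=M_i(r,S),\qquad V_i(y)=M_i\big((\tau_{A(y)+l}-y)_{l\ge1},\,(S'_{A(y)+l})_{l\ge1}\big).$$

The variable $W_i$ involves only the window, and $V_i(y)$ involves only the source after time $y$. Let $K\le\min(i,N)$ be the smallest index at which the minimum defining $W_i$ is attained.

A distribution on $(0,\infty)$ with survival function $\bar F$ is *new better than used* (NBU) if $\bar F(u+v)\le\bar F(u)\bar F(v)$ for all $u,v\ge0$. Exponential distributions satisfy this with equality. The next lemma is the main step.

**Lemma V.2.** *Let the delays be NBU. For fixed $\tau$, fixed $r$ and $1\le i\le N+1$,*

$$M_i(\sigma(r),S'')\le_{st}W_i+V_i(r_K).$$

The proof divides the time that each accepted message spends in transit between its slot and the message itself. The idea of such a split comes from Egerváry's duality for weighted matchings [16], although we do not need his theorem.

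*Proof.* Fix $x\ge0$. If $\sigma_i\le x$, the left side cannot exceed $x$ and there is nothing to prove. Otherwise $b:=\#\{k:\sigma_k\le x\}<i$, and

$$\mathbb P\big(M_i(\sigma,S'')>x\big)=\prod_{k\le b}\bar F(x-\sigma_k).\tag{16}$$

Partition $\{1,\dots,N\}$ into *runs*, the maximal intervals on which the $n_k$ are consecutive integers. By (13), the first index $f$ of each run satisfies $n_f=A(r_f)+1$. If $k$ lies in a run with last index $\ell$, put $y_k=\min(x,\sigma_\ell)$. Then $\sigma_k\le y_k\le x$ for $k\le b$. Consider the event

$$\Omega=\big\{S_k>x-y_k\ \text{ and }\ S'_{n_k}>y_k-\sigma_k\ \text{ for all }k\le b\big\}.$$

The indices $n_k$ are distinct, so $\mathbb P(\Omega)=\prod_{k\le b}\bar F(x-y_k)\bar F(y_k-\sigma_k)$. By the NBU property this is at least (16). It therefore suffices to show that $W_i+V_i(r_K)>x$ on $\Omega$.

By definition, there is an $n$ with $A(r_K)<n\le A(r_K)+i$ such that

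$$W_i+V_i(r_K)=S_K\mathbb 1_{\{K<i\}}+\tau_n+S'_n\mathbb 1_{\{n<A(r_K)+i\}}.\tag{17}$$

If $\tau_n>x$ we are done, so assume $\tau_n\le x$. Let $\{f,\dots,\ell\}$ be the run containing $K$. Then $n\ge A(r_f)+1=n_f$, and there are two cases.

*Case $n>n_\ell$.* Here $\sigma_\ell<\tau_n\le x$, so $K\le\ell\le b<i$ and $y_K=\sigma_\ell$. On $\Omega$ we get $S_K>x-\sigma_\ell>x-\tau_n$, and (17) exceeds $x$.

*Case $n\le n_\ell$.* Here $n=n_k$ for some $k$ in the same run, and $k\le b$ because $\sigma_k=\tau_n\le x$. Moreover,

$$n-A(r_K)\le n_k-n_f+1=k-f+1\le b<i.$$

On $\Omega$, the last two terms of (17) thus add up to more than $y_k=y_K$. If $K\le b$, the first term exceeds $x-y_K$. If $K>b$, then $\sigma_\ell\ge\sigma_K>x$ and $y_K=x$. Either way (17) exceeds $x$. ∎

With the random release times (15) and exponential delays, Appendix IX-B shows that

$$\mathbb P(W_i>x)=e^{-N\mu x}\sum_{k=0}^{i-1}\binom{i-1}{k}\frac{(\mu x)^k}{k!},\qquad\mathbb EW_i=\frac{(1+1/N)^{i-1}}{N\mu}.\tag{18}$$

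### C. Sharp Bounds

**Theorem V.3.** *For exponential delays, any $N\ge1$ and any stationary source,*

$$\mathbb EX^*\le\mathbb EX\le\mathbb EX^*+\frac{(1+1/N)^N-1}{N\mu}\le\Big(1+\frac1N\Big)^N\mathbb EX^*,\tag{19}$$

*and*

$$X^\infty\le_{st}X^*\le_{st}X\le_{st}X^\infty+U,\tag{20}$$

*where $U$ is independent of $X^\infty$ and*

$$\mathbb P(U>x)=e^{-N\mu x}\sum_{k=0}^N\binom Nk\frac{(\mu x)^k}{k!},\qquad\mathbb EU=\frac{(1+1/N)^N}{N\mu}.$$

*The upper bounds are tight. If $\mathbb E\tau_1<\infty$ and all generation times are divided by $\theta\to\infty$, then $X\to U$ in law, and*

$$\mathbb EX\to\mathbb EU,\qquad\mathbb EX^*\to\frac1{N\mu},\qquad\mathbb EX^\infty\to0.$$

*Proof.* The lower bounds follow from (1), (14) and $\sigma_k\ge\tau_k$.

Write $V_i=V_i(0)$. By (1) and Lemma V.1,

$$X^*\overset d=H+V_\kappa.\tag{21}$$

By Lemma III.1, (14), (15) and Lemma V.1,

$$X\le_{st}\min_{k\le N}\big(\sigma_k(r)+S''_k\big)\overset d=H+M_\kappa(\sigma(r),S'').$$

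Now apply Lemma V.2 conditionally on $H$, $\tau$, $r$ and $\kappa=i$. The marked process $(\tau_n,S'_n)$ is stationary and independent of $(R,S)$. Given $(R,S)$, the variable $V_i(r_K)$ therefore has the law of $V_i$. We conclude that

$$X\le_{st}H+V_\kappa+W_\kappa,\tag{22}$$

where $H$, $\kappa$, $(V_i)_i$ and $(W_i)_i$ are independent.

By (18),

$$\mathbb EW_\kappa=\frac1{N^2\mu}\sum_{i=0}^{N-1}\Big(1+\frac1N\Big)^i=\frac{(1+1/N)^N-1}{N\mu}.$$

Together with (21) and (22), this gives the additive bound in (19). The multiplicative bound follows since $\mathbb EX^*\ge\mathbb EH=1/(N\mu)$.

Next, $V_i\le T^\infty$ for every $i$, because $\tau_n+S'_n\ge\tau_i$ for $n\ge i$. By Lemma V.1, $H+W_\kappa$ has the law of $U:=W_{N+1}$, and it is independent of $T^\infty$. Hence (22) implies the upper bound in (20). The law of $U$ is (18) with $i=N+1$.

Finally, divide the generation times by $\theta\ge1$. As $\theta\to\infty$, the variable $\min_n(\tau_n/\theta+S'_n)$ decreases to $\inf_nS'_n=0$, and it is dominated by $\tau_1+S'_1$. Thus $\mathbb EX^\infty\to0$. Since $V_\kappa\le T^\infty$, (21) gives $\mathbb EX^*\to1/(N\mu)$.

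By (4), $\mathbb P(Z_0=N)\to1$. On $\{Z_0=N\}$ we have $\hat r=r$, so (14) gives $T\ge\min_k(r_k+S''_k)$. This minimum has the law of $U$, which is integrable and does not depend on $\theta$. Combined with (20), this yields $X\to U$ in law and $\mathbb EX\to\mathbb EU$. ∎

The theorem gives a rule for choosing the window. If $\mathbb EX^\infty<\infty$, then $\mathbb EX\le(1+\varepsilon)\mathbb EX^\infty$ holds whenever $N\ge e/(\varepsilon\mu\,\mathbb EX^\infty)$. Since $\mathbb EX\ge1/(N\mu)$, it can hold only if $N\ge1/((1+\varepsilon)\mu\,\mathbb EX^\infty)$. For fixed $\varepsilon$, the two thresholds differ by a factor that does not depend on the source.

### D. Non-Exponential Delays

For general delays we state the bound at finite times, so that no stationary regime has to be assumed. We set $X_t=\infty$ before the first delivery. A generation is processed before a simultaneous delivery.

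**Theorem V.4.** *Let the source be stationary and the delays NBU, and start the system empty at time $0$. For $0<x\le t$,*

$$\mathbb P(X^\infty>x)\le\mathbb P(X_t\ge x)\le\mathbb P(X^\infty+U>x),$$

*where $U=\min_{k+m\le N+1}(R_m+S_k)$ is independent of $X^\infty$. Moreover,*

$$\mathbb EU\le4\,\mathbb E\min(S_1,\dots,S_N).$$

*Proof.* Move the time origin to $t-x$. As in Lemma III.1, the probability to be bounded is $\mathbb P(T>x)$. Dropping messages can only increase $T$, which gives the lower bound.

The representation (14) does not use the delay distribution. Condition on $\tau$ and on all acceptances and deliveries up to the new origin. The only information about the delay of an undelivered message is then that it exceeds the time already spent in transit. The residual delays are thus conditionally independent, and by the NBU property each is stochastically smaller than a fresh delay.

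We can therefore couple them so that $\hat R_m\le R_m$, with $R$ i.i.d. and independent of $\tau$. Then (15) holds. Lemma V.2 with $i=N+1$, and the stationarity argument used for (22), give

$$T\le_{st}W_{N+1}+V_{N+1}\le U+T^\infty.$$

For the mean, let $p=\lceil N/2\rceil$, so that $N\le2p\le N+1$. Then $U\le\min_{m\le p}R_m+\min_{k\le p}S_k$, and

$$\mathbb EU\le2\int_0^\infty\bar F(u)^p\,du=4\int_0^\infty\bar F(2v)^p\,dv\le4\int_0^\infty\bar F(v)^N\,dv.\qquad∎$$

## VI. Evaluation

We illustrate the formulas for small windows. For $N=1$, (11) reduces to

$$\mathbb EX=\frac{\lambda\,\mathbb EL^2}2+\frac1\mu+\frac{\mathbb E[Le^{-\mu L}]}{1-\mathbb Ee^{-\mu L}},$$

which is the known mean age of the G/M/1/1 queue with blocking [9].

For $N=2$ and $\mu=1$, a Poisson source gives

$$\mathbb EX=\frac1\lambda+\frac{\lambda+2}{2(\lambda+1)}+\frac{\lambda^2}{2(\lambda+1)(\lambda+2)}+\frac{\lambda^3(\lambda+4)}{8(\lambda+1)^3(\lambda+2)}.\tag{23}$$

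A periodic source of the same rate gives, with $w=e^{-1/\lambda}$,

$$\mathbb EX=\frac1{2\lambda}+\frac{2-w}2+\frac{w^3}{\lambda(1-w^2)}+\frac{w^3(1+w-w^2)}{2(1+w)^2}.\tag{24}$$

In both expressions the first two terms add up to $\mathbb EX^*$.

**Table II: Values of (23) and (24)**

| $\lambda$ | Poisson $\mathbb EX^*$ | Poisson $\mathbb EX$ | Periodic $\mathbb EX^*$ | Periodic $\mathbb EX$ |
|---|---|---|---|---|
| 1 | 1.7500 | 1.8594 | 1.3161 | 1.3900 |
| 2 | 1.1667 | 1.3889 | 0.9467 | 1.1768 |
| 5 | 0.7833 | 1.1740 | 0.6906 | 1.1188 |
| 20 | 0.5738 | 1.1245 | 0.5494 | 1.1199 |
| $\infty$ | 0.5000 | 1.1250 | 0.5000 | 1.1250 |

In Table II the gap approaches $5/8$ and the ratio approaches $9/4$, the constants in (19). Expanding (23) gives $\mathbb EX=\frac98-\frac1{8\lambda}+O(\lambda^{-2})$, so the mean age approaches its limit from below. The monotone decrease in $\lambda$ observed numerically in [1] for $N=20$ is therefore not a general property of the model.

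## VII. Related Work

The window model is due to Rizk and Le Boudec [1]. For Poisson sources, our $\psi_j$ are the transforms of their forward component, and the $q_m$ are the tails of their occupancy distribution. The convolution (8) takes the place of their time-reversed component.

Kam et al. [4] studied the mean age under reordering with two and with infinitely many servers. Yates [5] computed the mean age of the preemptive benchmark for Poisson sources. Akar and Ulukus [6] obtained matrix-exponential age distributions for the Erlang loss system with Poisson sources, in which obsolete messages keep their servers. In [13] they treat two servers with a generate-at-will source, including the removal of obsolete messages.

For renewal sources and a single bufferless server, the age is analyzed in [7], [8], [9], with general service times. Inoue et al. [11] give a general sample-path formula for the age distribution, and Inoue [12] treats infinitely many servers. Our use of tail probabilities to decouple the dynamics between generation times is analogous to Takács's use of binomial moments for loss systems with renewal input [15].

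Bedewy, Sun and Shroff [10] proved the optimality of the preemptive benchmark. For NBU service, they also showed that non-preemptive last-generated, first-served scheduling is within an additive gap of the optimum that does not depend on the number of servers. Theorem V.3 concerns a different policy, which has no buffer but flushes obsolete messages. For exponential delays, its worst-case gap is of order $1/(N\mu)$, and we determine it exactly.

## VIII. Conclusion

We analyzed the age of information under window flow control as a forward passage time. For exponential delays, this gives the exact distribution for all finite-phase Markov renewal sources and all window sizes. It also shows that, over all stationary sources, the worst-case ratio of the mean age to the $N$-server optimum without replication is exactly $(1+1/N)^N$. For NBU delays we obtained bounds only. The exact distribution for general delays and $1<N<\infty$ is left open.

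## IX. Appendix

### A. Proof of Corollary IV.3

By (5) and (12), the poles of the transform lie in $\{-N\mu\}\cup\{-\lambda-m\mu:0\le m<N\}$. Suppose the rightmost pole is $-\nu$, with leading term $C(s+\nu)^{-k-1}$. Partial fractions then give $\mathbb P(X>x)\sim Cx^ke^{-\nu x}/(\nu\,k!)$.

If $\varrho>N$, the rightmost candidate is $-N\mu$. There $a_{N-1}=\lambda/(\lambda-\mu)$ and $s+(N-1)\mu=-\mu$. Induction in (12) gives

$$h_j\sim\lambda q_N\Big(\frac{\lambda\mu}{\lambda-\mu}\Big)^j(s+N\mu)^{-j-1}.$$

Each $\psi_j$ has at most a simple pole at $-N\mu$, and $\psi_N-\psi_{N-1}\sim-\frac{\mu}{\lambda-\mu}\psi_N$. The term $j=N-1$ therefore dominates (5), which behaves as

$$N\mu\,q_N\Big(\frac{\lambda\mu}{\lambda-\mu}\Big)^N(s+N\mu)^{-N-1}.$$

This gives the first claim.

If $\varrho<N$, the rightmost candidate is $-\lambda$. It enters (5) only through $\gamma_0=a_0$ and $\psi_0=a_0\psi_1$. These contribute $a_0\psi_1(1+h_0)$, where $h_0=\lambda q_N/(s+N\mu)$. At $s=-\lambda$ we have $\psi_N=N/(N-\varrho)$ and $\psi_j=1+(\varrho/j)\psi_{j+1}$ for $1\le j<N$. Solving for $\psi_1$ gives the second claim. ∎

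### B. Calculation of the Distribution in (18)

Let $c(t)=\#\{k:r_k\le t\}$ and $U=\min_{k\le N}(r_k+S_k)$. Then $\{W_i>t\}=\{U>t,\ c(t)<i\}$.

While $c(t)=c$, the variables $R_1,\dots,R_{N-c}$ all exceed $t$, and the expiry of $R_m$ moves $c(t)$ to $N-m+1$. So $c(t)$ jumps to each of $c+1,\dots,N$ at rate $\mu$, while $U$ occurs at rate $c\mu$. Equivalently, $c(t)$ is a random walk started at $0$, with steps uniform on $\{1,\dots,N\}$ taken at rate $N\mu$, and $U$ is the time at which the walk first exceeds $N$.

For $i\le N+1$, exactly $\binom{i-1}k$ sequences of $k$ positive integers have sum less than $i$, and all their entries are at most $N$. Hence

$$\mathbb P(W_i>x)=\sum_{k=0}^{i-1}e^{-N\mu x}\frac{(N\mu x)^k}{k!}\binom{i-1}kN^{-k}.$$

This is the first formula in (18). Integrating over $x$ and applying the binomial theorem gives the second. ∎

## References

[1] A. Rizk and J.-Y. Le Boudec, "A Palm calculus approach to the distribution of the age of information," arXiv:2204.04643, 2022.

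[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[3] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1183–1210, 2021.

[4] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides, "Effect of message transmission path diversity on status age," *IEEE Trans. Inf. Theory*, vol. 62, no. 3, pp. 1360–1374, 2016.

[5] R. D. Yates, "Status updates through networks of parallel servers," in *Proc. IEEE ISIT*, 2018, pp. 2281–2285.

[6] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667, 2026.

[7] G. Kesidis, T. Konstantopoulos, and M. Zazanis, "The distribution of age-of-information performance measures for message processing systems," arXiv:1904.05924, 2019.

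[8] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds," arXiv:1905.04068, 2019.

[9] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, pp. 7477–7489, 2021.

[10] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956, 2017.

[11] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," arXiv:1804.06139, 2018.

[12] Y. Inoue, "The probability distribution of the AoI in queues with infinitely many servers," in *Proc. IEEE INFOCOM Workshops*, 2020.

[13] N. Akar and S. Ulukus, "Age of information in a single-source generate-at-will dual-server status update system," *IEEE Trans. Commun.*, 2025.

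[14] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[15] L. Takács, *Introduction to the Theory of Queues*. Oxford University Press, 1962.

[16] J. Egerváry, "Matrixok kombinatorius tulajdonságairól," *Matematikai és Fizikai Lapok*, vol. 38, pp. 16–28, 1931.
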